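# Exploring at Surges: Exact Asymptotic Regret for Positive Systems with Gaussian-Type Inflows and a Unique Optimal Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal asymptotic regret for adaptive control of an unknown positive linear system with linear cost. The class considered contains the flow form of Stochastic Shortest Path (SSP) problems. The disturbances are i.i.d. inflows whose log-density on the positive orthant is $-\|w\|^q$ plus a Lipschitz term, where $q>1$ and the monotone norm are known. On every plant with a unique optimal gain, any controller with subpolynomial regret on all plants incurs regret at least $(\Gamma-o(1))(\log T)^{1/q}$. Here $\Gamma$ is the value of a deterministic design problem. A single controller, which knows the horizon but no stabilizing gain, attains this bound on all such plants. Without the horizon, the bound is attained within a factor of four. For Gaussian inflows conditioned to be nonnegative, the optimal rate is thus $\sqrt{\log T}$ whenever $\Gamma>0$. The controller explores at rare surges of the state. The results are asymptotic, and no computational efficiency is claimed.

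## 1 Introduction

Queues, inventories and routing networks have nonnegative states and costs that grow linearly with the load. Ohlin et al. (2024a) identified a class of such positive systems in which the value function is linear and the optimal gain belongs to a finite set. The class includes SSP problems, with the state describing a population rather than a single traveller (Ohlin et al., 2024b).

Bencherki and Rantzer (2024) proposed an adaptive controller for this class, with guarantees that apply once the data give an accurate model. They observed sublinear regret in simulations with $\epsilon$-greedy exploration and left open how to explore better. This paper determines the best possible regret, and a way of exploring that attains it, for random inflows with Gaussian-type tails and plants with a unique optimal gain.

Existing theory suggests a logarithmic answer. The optimal regret is a constant times $\log T$ for bandits (Lai and Robbins, 1985; Lattimore and Szepesvári, 2017), for uniformly recurrent controlled Markov chains (Graves and Lai, 1997), and for a broad class of problems with finitely many decisions (Dong and Ma, 2023). That constant can vanish when information is free, as with rich contexts (Hao et al., 2020) or periods of zero load (Wu et al., 2018). In linear quadratic control, the regret is typically of order $\sqrt T$ (Simchowitz and Foster, 2020), or $\log T$ under additional structure (Cassel et al., 2020; Liu, 2026).

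In positive systems information is not free, yet the optimal regret is sublogarithmic. Three observations explain this.

1. Sending a flow $v$ through a suboptimal action costs an amount proportional to $v$, but gives statistical evidence proportional to $v^q$. A few large probes are cheaper than many small ones.
2. Flows are limited by the state. However, a wait of $t$ steps produces a surge of size $(\log t)^{1/q}$, and waiting costs no regret under the optimal gain.
3. Waiting is expensive if the gain is wrong, so a wait of $t$ steps requires evidence $\log t$ in advance. Each probe must therefore justify the wait for the next, larger surge.

The third observation makes the optimal constant depend on the order of the experiments, and not only on their total allocation.

### 1.1 Contributions and outline of the paper

**Contributions.** Under Assumptions 1 and 2 below, and for plants with a unique optimal gain, Theorems 1 and 2 show that the optimal regret is $(\Gamma+o(1))(\log T)^{1/q}$. Corollary 1 removes knowledge of the horizon at the price of a factor of four. Corollary 2 shows that, when $\Gamma>0$, bounded probes cannot give sublogarithmic regret. Proposition 1 bounds $\Gamma$ explicitly and evaluates it for a family of plants.

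**Applications.** The results cover SSP networks with random arrivals, including the case where the controller knows that the network cannot create mass. They also cover plants in which a wrong gain causes exponential growth.

**Outline.** Section 2 states the problem and defines the constant and the controller. Section 3 gives supporting lemmas and the main theorems. Section 4 contains examples, and Section 5 concludes. Proofs are in the appendix.

### 1.2 Notation

Inequalities and positive parts $(\cdot)_+$ are entrywise, and a scalar added to a vector or matrix is added to every entry. The symbol $|\cdot|$ denotes the $\ell_1$ norm and its induced norm. For a horizon $T$, put
$$L=\log T,\qquad b=L^{1/q}.$$
Constants $c,C>0$ and asymptotic notation may depend on the true plant, the problem data and the noise law, but never on estimates.

## 2 Problem setup

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)\ge0,\qquad \mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n,\tag{1}$$
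with $x(0)=x_0\in\mathbb R^n_+$, input blocks $u_i\in\mathbb R^{m_i}$ and stage cost $s^\top x+r^\top u$. The vectors $s>0$, $r\ge0$ and $E_i\ge0$ are known, and without loss of generality $E_i\neq0$. The plant $\theta=(A,B)$ is unknown.

An *action* at node $i$ is a pair $a=(i,j)$ with $0\le j\le m_i$. For $j\ge1$ it has flow $u_a=u_{ij}$, column $B_a$ and cost $r_a$. The idle action $j=0$ has flow $u_a=E_i^\top x-\mathbf 1^\top u_i$, with $B_a=0$ and $r_a=0$. We write $E_a=E_i$.

A *gain* $K$ selects one action $K(i)$ at each node and sends the whole flow $E_i^\top x$ through it. Let $\mathcal K$ be the finite set of gains and put $F_K=A+BK$. Every feasible input at $x$ is a convex combination of the inputs $Kx$. A gain is *stable* if $F_K$ is Schur stable.

**Assumption 1.** The plant is *admissible*: $F_K\ge0$ for all $K\in\mathcal K$, and some gain is stable.

**Assumption 2.** The disturbances are i.i.d. on $\mathbb R^n_+$ with density
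$$f(w)=\exp\big(-\|w\|^q-h(w)\big).\tag{2}$$
Here $q>1$, the function $h$ is Lipschitz, and the norm satisfies $\|y\|\le\|y'\|$ whenever $0\le y\le y'$. The controller knows $q$ and the norm, but need not know $h$.

For example, take independent Gaussians with variance $\sigma^2$ and arbitrary means, conditioned to be nonnegative. They satisfy Assumption 2 with $q=2$ and $\|w\|=\|w\|_2/(\sqrt2\sigma)$.

### 2.1 Solution for a known plant

For a stable gain $K$ and an action $a$ at node $i$, define
$$p_K=(I-F_K^\top)^{-1}(s+K^\top r),\qquad G_a^K=B_a-B_{K(i)},\qquad \Delta_a^K=r_a-r_{K(i)}+p_K^\top G_a^K.$$
Every feasible pair $(x,u)$ satisfies
$$Ax+Bu=F_Kx+\sum_aG_a^Ku_a,\tag{3}$$
$$s^\top x+r^\top u+p_K^\top(Ax+Bu)=p_K^\top x+\sum_a\Delta_a^Ku_a.\tag{4}$$

By Ohlin et al. (2024a, Theorem 1), for an admissible plant there is $p\ge0$ with
$$p=s+A^\top p+\sum_i\Big[\min_{a\text{ at }i}(r_a+p^\top B_a)\Big]E_i.$$
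A gain $K^*$ attaining the minima is stable because $s>0$. It has $p_{K^*}=p$ and nonnegative *gaps* $\Delta_a=\Delta_a^{K^*}$. A gain $K$ is *optimal* if it uses only actions with zero gap, or equivalently if it is stable with $p_K=p$. By (4), a stable gain $K$ is optimal if and only if $\Delta^K_a\ge0$ for all $a$. We call the plant *regular* if its optimal gain is unique.

### 2.2 Problem formulation

A controller is a causal, possibly randomized policy that observes the state and may depend on $T$. Its regret is
$$R_T(\theta)=\mathbb E\sum_{t<T}\big[s^\top x(t)+r^\top u(t)\big]-T\,p^\top\mathbb Ew.$$
By Lemma 1 below, the subtracted term is within $O(1)$ of the optimal cost for a known plant. As in Lai and Robbins (1985), we exclude controllers tailored to one plant.

**Definition 1.** A controller is *consistent* if $R_T(\theta)=o(T^\alpha)$ for every $\alpha>0$ and every admissible $\theta$.

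### 2.3 The regret constant

Let $\theta$ be regular. Write $F=F_{K^*}$ and $G_a=G_a^{K^*}$, and let $\mathcal A$ be the set of actions not used by $K^*$. For $a\in\mathcal A$, put
$$\delta_a=\inf\big\{\|d\|:\ d\ge0,\ \ p^\top d>\Delta_a,\ \ dE_a^\top\le F_K\text{ for every }K\text{ that uses }a\big\}.\tag{5}$$
Subtracting $d\,u_a$ from the dynamics, with $d$ in this set, gives an admissible plant. That plant behaves like $\theta$ under $K^*$, but $K^*$ is no longer optimal for it. Let $\mathcal C=\{a\in\mathcal A:\delta_a<\infty\}$ be the set of *contestable* actions. When $E=I$, an action $a\in\mathcal A$ at node $i$ is contestable exactly when $s_i+r_a<p_i$.

The rarity of a surge is measured by its large-deviation *energy*
$$\Phi(x)=\inf\Big\{\sum_k\|y_k\|^q:\ y_k\ge0,\ \ \sum_{k\ge0}F^ky_k\ge x\Big\},\tag{6}$$
where the sums are finite. The function $\Phi^{1/q}$ is positively homogeneous, subadditive and at most $C|x|$. Hence it is Lipschitz.

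An *experiment* is a finite disturbance-free trajectory, with at least one step, such that $\xi(0)\ge0$, $v(t)\ge0$ and
$$\xi(t+1)=F\xi(t)+\sum_{a\in\mathcal A}G_av_a(t),\qquad \sum_{a\in\mathcal A\text{ at }i}v_a(t)\le E_i^\top\xi(t).\tag{7}$$
A *plan* is a finite list of experiments $(\xi^j,v^j)$, $j=1,\dots,J$. Its cost is $\sum_{j,t,a}\Delta_av^j_a(t)$. The *evidence* available before experiment $j$ is
$$\ell_j=\min_{a\in\mathcal C}\ \delta_a^q\sum_{j'<j}\sum_tv_a^{j'}(t)^q,\qquad\min\emptyset=\infty.\tag{8}$$

**Definition 2.** An *$\varepsilon$-plan* is a plan with
$$\Phi(\xi^j(0))\le\varepsilon+\ell_j\quad(1\le j\le J),\qquad \ell_{J+1}\ge1.\tag{9}$$
Let $\Gamma_\varepsilon$ be the infimal cost of an $\varepsilon$-plan. The *regret constant* is the increasing limit $\Gamma(\theta)=\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon$.

Condition (9) expresses the third observation of the introduction: a surge can be no rarer than the evidence already collected allows.

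### 2.4 The controller

Put $N=\lceil(\log L)^{1/4}\rceil$ and $\rho=e^{-N}$, so that $e^{O(N^3)}=L^{o(1)}$. All selections below follow fixed measurable rules. The controller uses three routines, in which $\mathcal S\subseteq\mathcal K$.

**Reset$(\mathcal S)$.** Order $\mathcal S$ cyclically and apply its gains in blocks of $N$ steps. Keep the gain after a block in which $|x|$ has at least halved, and otherwise move to the next gain. Stop at the first block boundary with $|x|\le\rho^2$.

**Identify$(\mathcal S,M)$.** Run Reset$(\mathcal S)$. Then make $M$ trials for each $K\in\mathcal S$. In a trial, apply $K$ twice to obtain states $x'$ and $x''$, record the matrix $[x''_l/x'_k]_{l,k}$, and run Reset$(\mathcal S)$. Return the entrywise minimum $\bar F_K$ of the records.

**Fit.** Choose an admissible plant $\hat\theta$ with $\bar F_K\le\hat F_K\le\bar F_K+\rho$ for all $K\in\mathcal K$, and an optimal gain $\hat K$ for it. The fit fails if there is no such plant.

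Hats denote the quantities of Section 2.3 computed from $(\hat\theta,\hat K)$, with one change: $\hat\delta_a$ uses the constraint $\hat p^\top d\ge\hat\Delta_a+1/N$. A *buffered plan* consists of $\varepsilon\in[1/N,1/2]$ and a plan for $\hat\theta$ with at most $N$ steps in total, in which all entries of $\xi^j(0)$ and $v^j(t)$ are at most $N$, and
$$\begin{gathered}\sum_{a\text{ at }i}v_a^j(t)\le\big(E_i^\top\xi^j(t)-1/N\big)_+,\\ \phi_j:=\hat\Phi(\xi^j(0))\le\min\{2,\ \varepsilon+\hat\ell_j-2/N\},\qquad\hat\ell_{J+1}\ge1+2/N.\end{gathered}\tag{10}$$

The controller has four stages.

1. **Estimate.** Run Identify$(\mathcal K,\lceil\sqrt b\rceil)$ and Fit. Choose a buffered plan that minimizes, within $1/N$, its fitted cost divided by $1-\varepsilon^{1/q}$.
2. **Verify.** Run Identify$(\{\hat K\},\lceil L^2\rceil)$, call the result $\tilde F$, and check that $\hat F\le\tilde F+2\rho$.
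3. **Probe.** Go through the scales $\lambda$ with $\lambda^q\in\{L,L\varepsilon,L\varepsilon^2,\dots\}$ and $\lambda^q\ge b^{1/4}$, in increasing order. At each scale, do the following for $j=1,\dots,J$.
   - Apply $\hat K$ until $x\ge\lambda\xi^j(0)$, waiting at most $\exp((\phi_j+1/N)\lambda^q)$ steps.
   - Apply the flows $\lambda v^j(0),\lambda v^j(1),\dots$, routing the remaining flow according to $\hat K$. After each of these steps, check that
$$x(t+1)\ge\hat Ax(t)+\hat Bu(t)-\sqrt\rho\,\lambda.\tag{11}$$
4. **Commit.** Apply $\hat K$ for the remaining time.

The controller enters a **fallback** if the fit fails, no buffered plan exists, a check fails, a wait expires, or a prescribed flow is infeasible. It then repeats Identify$(\mathcal K,\lceil L^2\rceil)$ and Fit until a fit succeeds, and applies the resulting gain from then on.

**Remark 1.** The pattern of estimating, testing and committing, with a fallback, follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). Switching through finitely many gains goes back to Fu and Barmish (1986). Minimum-ratio estimates for nonnegative autoregressions appear in Bell and Smith (1986) and Davis and McCormick (1989). The new elements are Stage 3 and the design problem (9).

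## 3 Main results

Three lemmas support the theorems. Let $S(\tau)=\sum_{t<\tau}\sum_a\Delta_au_a(t)$.

**Lemma 1.** For every admissible plant and every controller,
$$(1-o(1))\,\mathbb ES(T/2)-O(1)\le R_T\le\mathbb ES(T)+p^\top x_0.$$

**Proof.** See Appendix A.1. ∎

**Lemma 2.** Let $\theta$ be regular and the controller consistent. Suppose that $\mathbb ES(T/2)=o(L)$ along a sequence of horizons. Then, along that sequence, for all $a\in\mathcal C$, $\alpha\in(0,1)$ and $\eta>0$,
$$\mathbb P\Big(\delta_a^q\sum_{t<T^\alpha}u_a(t)^q\ge(\alpha-\eta)L\Big)\to1.$$

**Proof.** See Appendix A.2. ∎

**Lemma 3.** Let $\mathcal S$ contain a stable gain and let $T$ be large. From any state $x$, Identify$(\mathcal S,M)$ has the following properties.

1. The expected sum of $1+|x(t)|$ over the routine is at most $L^{o(1)}(M+|x|)$.
2. Almost surely, $\bar F_K\ge F_K$ for all $K\in\mathcal S$.
3. With probability at least $1-C\exp(-ML^{-o(1)})$, the routine is *accurate*, meaning that $\bar F_K\le F_K+\rho$ for all $K\in\mathcal S$.

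For $\mathcal S=\mathcal K$, every successful fit returns a gain that is stable for the true plant. After an accurate identification, the fit succeeds, $F_K\le\hat F_K\le F_K+2\rho$, $\hat p=p+O(\rho)$, and $\hat K$ is optimal.

**Proof.** See Appendix A.3. ∎

### 3.1 Performance analysis

**Theorem 1.** Under Assumptions 1 and 2, every consistent controller satisfies
$$\liminf_{T\to\infty}\frac{R_T(\theta)}{(\log T)^{1/q}}\ge\Gamma(\theta)$$
on every regular plant $\theta$.

**Proof.** See Appendix A.4. ∎

**Theorem 2.** Under Assumptions 1 and 2, the controller of Section 2.4 has regret at most $(\log T)^{2+o(1)}$ on every admissible plant, and is therefore consistent. On every regular plant,
$$\lim_{T\to\infty}\frac{R_T(\theta)}{(\log T)^{1/q}}=\Gamma(\theta).$$

**Proof.** See Appendix A.5. ∎

**Remark 2.** Theorem 1 uses consistency only on plants whose matrices $F_K$ are entrywise at most those of $\theta$. It therefore also holds within the SSP class, where all $F_K$ are column substochastic.

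**Proposition 1.** Let $\theta$ be regular. If $\mathcal C=\emptyset$, then $\Gamma=0$. Otherwise put
$$\Gamma_0=\sum_{a\in\mathcal C}\frac{\Delta_a}{\delta_a},\qquad X_a=\max\{E_a^\top x:x\ge0,\ \Phi(x)\le1\},\qquad\kappa=\min_{a\in\mathcal C}(\delta_aX_a)^q.$$
Then
$$0<\Gamma_0\le\Gamma\le\psi(\kappa)\,\Gamma_0,\qquad\text{where }\psi(\kappa)=\frac{\kappa^{1/q}}{(1+\kappa)^{1/q}-1}.$$
The upper bound is an equality if $\mathcal C=\{a\}$ and $E_a^\top F_K=0$ for all $K$.

**Proof.** See Appendix A.6. ∎

**Corollary 1.** Under Assumptions 1 and 2, there is a consistent controller that does not depend on $T$ and satisfies $R_T\le(4\Gamma+o(1))(\log T)^{1/q}$ on every regular plant.

**Corollary 2.** Under Assumptions 1 and 2, let $\theta$ be regular, $a\in\mathcal C$ and $U_T\ge1$. If a consistent controller satisfies
$$\liminf_{T\to\infty}\mathbb P\Big(\max_{t<T}u_a(t)\le U_T\Big)>0,$$
then $R_T=\Omega(U_T^{1-q}\log T)$.

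**Proofs.** See Appendix A.7. ∎

**Remark 3.** Consider a horizon-independent policy $u(t)=K(t)x(t)+\epsilon(t)$, the form used by Bencherki and Rantzer (2024). Suppose that $\epsilon$ is bounded and that $K(t)$ settles at $K^*$ with positive probability. If $\mathcal C\ne\emptyset$, Corollary 2 applies with constant $U_T$. Such a policy is either inconsistent or has regret $\Omega(\log T)$, whatever its exploration schedule.

## 4 Examples

Take the conditioned Gaussian inflows of Section 2.

**A dispatcher.** Let $s=\mathbf 1$, $r=0$, $E=I$ and
$$x_1(t+1)=w_1(t),\qquad x_2(t+1)=\mu x_1(t)+\Delta u(t)+w_2(t),\qquad0\le u\le x_1,$$
where $\mu,\Delta>0$ and $\mu+\Delta\le1$. In this SSP network, two routes send the fractions $\mu$ and $\mu+\Delta$ of their load to a second queue.

Here $p=(1+\mu,1)^\top$, and the only suboptimal action has gap $\Delta$. Moreover $\delta_a=\Delta/(\sqrt2\sigma)$ and $X_a=\sqrt2\sigma$, so $\kappa=\Delta^2$. The equality case of Proposition 1 gives the optimal regret
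$$R_T\sim\frac{\sigma\big(1+\sqrt{1+\Delta^2}\big)}{\Delta}\sqrt{2\log T}.$$
By comparison, a two-armed Gaussian bandit with gap $\Delta$ and variance $\sigma^2$ has optimal regret $(2\sigma^2/\Delta)\log T$.

**A three-node network.** The SSP network of Bencherki and Rantzer (2024, Section 4) has $p=(25/6,\,10/3,\,5/2)^\top$. Its four suboptimal actions have gaps $1/6$, $7/6$, $5/3$ and $1$, so it is regular. All four are contestable, since $s_i+r_a\le2<p_i$. With the present inflows, its optimal regret is $\Theta(\sqrt{\log T})$.

## 5 Conclusion

For positive systems with inflows satisfying (2) and a unique optimal gain, the optimal regret is $(\Gamma+o(1))(\log T)^{1/q}$. It is attained by probing at increasingly rare surges of the load.

The controller establishes attainability but is not a practical design: it enumerates all gains, and its lower-order terms decay slowly. For plants with several optimal gains we prove only a polylogarithmic upper bound. Bounded and adversarial disturbances are outside Assumption 2. Efficient finite-time designs, and the exact constant for an unknown horizon, remain open.

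## Appendix A. Proofs

We use two consequences of (2). For $0<\eta<1$ and $y\ge0$,
$$\mathbb E\exp\big((1-\eta)\|w\|^q\big)\le\exp\big(C\eta^{-1/(q-1)}\big),\tag{12}$$
$$\mathbb P(w\ge y)\ge\exp\big(-\|y\|^q-C(1+\|y\|)^{\max\{1,q-1\}}\big).\tag{13}$$
The first follows from $|h(w)|\le C(1+\|w\|)$ and $(C+1)z-\eta z^q\le C'\eta^{-1/(q-1)}$ for $z\ge0$. The second follows by integrating over $y+[0,1]^n$.

Fix $\gamma<1$ such that $|F_K^t|\le C\gamma^t$ for every stable $K$, and such that the same bound holds for all matrices sufficiently close to these $F_K$.

### A.1 Proof of Lemma 1

Let $c_t$ be the stage cost and put $z_t=p^\top w(t)+\sum_a\Delta_au_a(t)$. By (4),
$$c_t=p^\top x(t)-p^\top x(t+1)+z_t.\tag{14}$$
Summing gives the upper bound.

For the lower bound, choose $\beta>1$ with $p\le\beta s$, and put $\omega_t=1-(1-1/\beta)^{T-t}$. Add $\omega_{t+1}$ times (14) to $1-\omega_{t+1}$ times the inequality $c_t\ge p^\top x(t)/\beta$. This gives
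$$c_t\ge\omega_tp^\top x(t)-\omega_{t+1}p^\top x(t+1)+\omega_{t+1}z_t.$$
Sum and take expectations. The claim follows because $\omega_T=0$, $\sum_{t<T}(1-\omega_{t+1})\le\beta$, and $\omega_{t+1}\to1$ uniformly for $t<T/2$. ∎

### A.2 Proof of Lemma 2

We use the change of measure of Lai and Robbins (1985). Fix $d$ in the set (5), and let $\theta'$ be the plant with dynamics $Ax+Bu-du_a$. Under $\theta'$, the gain $K^*$ has the same closed loop, but $\Delta_a^{K^*}$ becomes $\Delta_a-p^\top d<0$. Hence $K^*$ is not optimal for $\theta'$, and it uses an action $a'$ whose gap under $\theta'$ is positive.

Under $\theta$ we have $x(t)\ge w(t-1)$, and the total flow through $\mathcal A$ before time $T/2$ has expectation $o(L)$. By the law of large numbers, for some $c>0$ the event
$$\mathcal H=\Big\{\sum_{t<T^\alpha}u_{a'}(t)\ge cT^\alpha\Big\}$$
has probability tending to one. Under $\theta'$, consistency, Lemma 1 and Markov's inequality give $\mathbb P'(\mathcal H)\le T^{-\alpha+o(1)}$.

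Since $du_a\ge0$, the law of the observations under $\theta$ is absolutely continuous with respect to the law under $\theta'$. The log-likelihood ratio is
$$Z=\sum_{t<T^\alpha}\big[\log f(w(t))-\log f(w(t)+du_a(t))\big].$$
For any $\eta'>0$,
$$\mathbb P\big(\mathcal H,\ Z\le(\alpha-\eta')L\big)\le T^{\alpha-\eta'}\mathbb P'(\mathcal H)\to0.$$
Thus $Z>(\alpha-\eta')L$ with probability tending to one.

For $y,z\ge0$ we have $(y+z)^q-y^q\le(1+\eta')z^q+C_{\eta'}zy^{q-1}$, as one sees by treating small $y/z$ separately. Therefore
$$Z\le(1+\eta')\|d\|^q\sum_{t<T^\alpha}u_a(t)^q+C\sum_{t<T^\alpha}u_a(t)\big(1+\|w(t)\|^{q-1}\big).$$
The last sum has expectation $o(L)$, because $w(t)$ is independent of $u_a(t)$. Taking $\|d\|$ close to $\delta_a$ and $\eta'$ small proves the lemma. ∎

### A.3 Proof of Lemma 3

**Reset.** Fix a stable $K_0\in\mathcal S$. For large $T$, $|F_{K_0}^N|\le1/4$. Put
$$g=2\max_{K,\ 0\le t\le N}|F_K^t|=e^{O(N)}.$$
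At the start of block $j$, let $V_j=g^k|x|$, where $k<\#\mathcal S$ is the number of switches needed to reach $K_0$. Let $W_j$ be the sum of $|w|$ over the block, and put $Y_j=g^{\#\mathcal S}W_j$. Then
$$V_{j+1}\le V_j/2+Y_j.\tag{15}$$
To see this, let $x^+$ be the state after the block. There are three cases.

- If the gain is kept, then $|x^+|\le|x|/2$.
- If a gain other than $K_0$ is abandoned, then $k$ decreases by one and $|x^+|\le g(|x|+W_j)/2$.
- If $K_0$ is abandoned, then $|x|/2<|x^+|\le|x|/4+gW_j/2$, so $|x^+|\le gW_j$.

Let $\nu$ be the number of blocks, truncated at an arbitrary finite value. Put $m=\mathbb EY_j=e^{O(N)}$ and $Z=\mathbb E\sum_{j<\nu}V_j$. Summing (15) and using Wald's identity gives $Z\le2V_0+2m\,\mathbb E\nu$.

The expected number of indices $j<\nu$ with $V_j>4m$ is at most $Z/(4m)$. Suppose instead that $V_j\le4m$, and put $J_0=\lceil\log_2(8m/\rho^2)\rceil=O(N)$. If the next $J_0$ values of $Y$ are at most $\rho^2/4$, then $\nu\le j+J_0$. This requires $O(N^2)$ disturbances to be smaller than $e^{-O(N)}$, so its conditional probability is at least $\pi=e^{-O(N^3)}$. At most $J_0$ indices $j<\nu$ satisfy $\nu\le j+J_0$. Hence the expected number of indices $j<\nu$ with $V_j\le4m$ is at most $J_0/\pi$.

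It follows that
$$\mathbb E\nu\le Z/(4m)+J_0/\pi,\qquad Z\le4V_0+4mJ_0/\pi.$$
The sum of $|x(t)|$ within block $j$ is at most $Ng(V_j+Y_j)$. After removing the truncation, the expected sum of $1+|x(t)|$ over a reset is at most $L^{o(1)}(1+|x|)$. Every trial starts with $|x|\le1$, so part 1 follows.

**Trials.** Positivity gives $x''_l\ge(F_K)_{lk}x'_k$, and $x'_k>0$ almost surely. This proves part 2.

With conditional probability at least $c\rho^{4n}=L^{-o(1)}$, the two disturbances of a trial lie in $e_k+[0,\rho^2]^n$ and $[0,\rho^2]^n$, where $e_k$ is the $k$th unit vector. Column $k$ of the record is then $F_Ke_k+O(\rho^2)$. A union bound over $K$ and $k$ proves part 3.

**Fit.** A successful fit has $0\le F_{\hat K}\le\hat F_{\hat K}$, so $\hat K$ is stable for the true plant. After an accurate identification, $(A+\rho\mathbf 1\mathbf 1^\top,B)$ is a valid fit, and every fit satisfies $F_K\le\hat F_K\le F_K+2\rho$. Consequently
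$$p\le p_{\hat K}\le\hat p\le\hat p_{K^*}=p+O(\rho).$$
There are finitely many gains, so $p_{\hat K}=p$ for large $T$. ∎

### A.4 Proof of Theorem 1

If $\mathcal C=\emptyset$, the claim follows from Lemma 1. Otherwise put $R_*=\liminf\mathbb ES(T/2)/b$. By Lemma 1 it suffices to prove $R_*\ge\Gamma$. Assume that $R_*<\infty$, and restrict to horizons along which the lower limit is attained. We extract a plan from typical trajectories.

Put $v(t)=(u_a(t))_{a\in\mathcal A}$ and $D=(R_*+1)/\min_{a\in\mathcal A}\Delta_a$. Fix $\eta<1/3$ with $1/\eta$ an integer. A small $\tau>0$ and a large integer $k$ will be chosen in terms of $\eta$. Call a time $t<T^{1-\eta}$ *active* if $|v(t)|\ge\tau b$.

With probability tending to one, the following hold for all $\alpha\in\{\eta,2\eta,\dots,1-\eta\}$.

- **(a)** The inequality of Lemma 2 holds for every $a\in\mathcal C$.
- **(b)** We have $\max_{t<T}\|w(t)\|\le2b$, and $\sum_{l=1}^k\|w(t-l)\|^q\le(\alpha+\eta)L$ for all $t\le T^\alpha$. Here $w=0$ at negative times.
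- **(c)** We have $|w(t+l)|\le\sqrt b$ whenever $t$ is active and $0\le l<k$.

Statement (b) follows from (12) and union bounds. For (c), the expected number of active times is at most $D/\tau$, and whether $t$ is active is decided before $w(t)$ is drawn. The expected number of violations is therefore at most $k(D/\tau)\,\mathbb P(|w|>\sqrt b)\to0$.

For each large $T$, we can thus select an outcome that satisfies (a)–(c) and $S(T/2)\le(R_*+o(1))b$. It has $\sum_{t<T/2}|v(t)|\le Db$. By (3), (b) and the stability of $F$, it also has $|x(t)|=O(b)$ for $t<T/2$.

**Experiments.** Split the active times into clusters wherever two consecutive ones are more than $k$ apart. Let cluster $j$ span $[t_j,t_j']$. Let $\alpha_j$ be the largest multiple of $\eta$ with $T^{\alpha_j}\le\max\{t_j,1\}$.

The number and lengths of the clusters are bounded. Pass to a subsequence along which these and the $\alpha_j$ are constant, and $x/b$ and $v/b$ converge on each cluster. By (c), the limits are experiments $(\xi^j,v^j)$. Their total cost is at most $R_*$.

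**Energy.** The $k$ times before $t_j$ are inactive. Expanding (3) backwards gives
$$\Big|x(t_j)-\sum_{l=1}^kF^{l-1}w(t_j-l)\Big|\le C(\tau+\gamma^k)b+O(1),$$
where $C$ does not depend on $\tau$ or $k$. Since $t_j<T^{\alpha_j+\eta}$, statement (b) and the Lipschitz property of $\Phi^{1/q}$ yield
$$\Phi(\xi^j(0))^{1/q}\le(\alpha_j+2\eta)^{1/q}+C(\tau+\gamma^k).$$
For small $\tau$ and large $k$, this gives $\Phi(\xi^j(0))\le\alpha_j+3\eta$.

**Evidence.** Inactive times before $T^{1-\eta}$ contribute at most $\tau^{q-1}DL$ to $\sum_tu_a(t)^q$. Take $\tau$ so small that $\delta_a^q\tau^{q-1}D\le\eta$ for all $a\in\mathcal C$. When $\alpha_j>0$, every active time before $T^{\alpha_j}$ lies in an earlier cluster. Hence (a) gives $\ell_j\ge\alpha_j-2\eta$, which also holds trivially when $\alpha_j=0$. Likewise $\ell_{J+1}\ge1-3\eta$.

We have shown that $\Phi(\xi^j(0))\le5\eta+\ell_j$. Multiplying all states and flows by $(1-3\eta)^{-1/q}$ produces an $\varepsilon$-plan with $\varepsilon=5\eta/(1-3\eta)$. Thus $\Gamma_\varepsilon\le(1-3\eta)^{-1/q}R_*$. Letting $\eta\to0$ completes the proof. ∎

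### A.5 Proof of Theorem 2

By Lemma 1 and Theorem 1, it suffices to bound $\mathbb ES(T)$ from above. A step contributes at most $C|x(t)|$ to $S$, and contributes nothing if an optimal gain is applied. Throughout, $T$ is large, and all estimates are uniform in $x_0$ unless it appears explicitly.

By Lemma 3, Stage 1 contributes at most $L^{o(1)}(\sqrt b+|x_0|)$. Let $\mathcal G$ be the event that its identification is accurate. Then $\mathbb P(\mathcal G^c)\le\exp(-b^{1/3})$.

Whether or not $\mathcal G$ occurs, Stage 3 can only start with $|x|\le1$ and a stable gain $\hat K$. By (3), throughout Stages 3 and 4,
$$|x(t)|\le C\big(N\lambda+\max|w|\big).\tag{16}$$
Here $\lambda$ is the current scale, equal to $b$ in Stage 4, and the maximum is over the disturbances since Stage 3 began. There are at most $1+\log_2L$ scales. The scales up to and including $\lambda$ take at most $\exp(4\lambda^q)$ steps.

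**Step 1: a correct estimate is rarely rejected.** Suppose that $\mathcal G$ occurs and that a buffered plan exists. Write $F=F_{\hat K}$. Stage 2 passes, because $\tilde F\ge F\ge\hat F-2\rho$. Stage 3 can fail in three ways.

*Waiting.* Choose vectors $y_k$ that attain $\hat\Phi(\xi^j(0))$ within $\rho$. They are uniformly bounded, $\sum_k|\hat F^k-F^k|=O(\rho)$, and $|\hat F^k|\le C\gamma^k$. After discarding the terms with $k\ge N$ and adding $e^{-cN}$ to $y_0$, we obtain
$$\sum_{k<N}F^ky_k\ge\xi^j(0),\qquad\sum_{k<N}\|y_k\|^q\le\phi_j+O(e^{-cN}).$$
The wait ends if $N$ consecutive disturbances dominate $\lambda y_{N-1},\dots,\lambda y_0$. By (13) and $\lambda^q\ge b^{1/4}$, this has probability at least $\exp(-(\phi_j+\frac1{2N})\lambda^q)$. Splitting the allowed time into disjoint windows shows that the wait expires with probability at most
$$\exp\big(-e^{\lambda^q/(2N)}/(2N)\big)\le e^{-\lambda^q}.$$

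*Feasibility.* During an experiment, the difference $z=x-\lambda\xi^j$ starts nonnegative and satisfies $z(t+1)\ge Fz(t)-O(\rho N\lambda)$. Hence $z\ge-O(\rho N\lambda)$. The margin $\lambda/N$ provided by (10) makes all prescribed flows feasible.

*Testing.* We have $(\hat A-A)x+(\hat B-B)u\le2\rho|x|$ and $w\ge0$. Thus (11) can fail only if $|x|>\lambda/(2\sqrt\rho)$. By (16), this requires $\|w\|>N\lambda$ in one of the first $\exp(4\lambda^q)$ steps of Stage 3. By (12), that event has probability at most $e^{-\lambda^q}$.

Summing over experiments and scales, the probability of a failure is at most $\exp(-b^{1/5})$.

**Step 2: the selected plan is nearly optimal.** Let $\theta$ be regular. Fix $\varepsilon_0\in(0,1/2]$ and $\eta>0$ with $(1+\eta)^q\le3/2$. Take an $(\varepsilon_0/2)$-plan of cost at most $\Gamma+\eta$. Delete the experiments with $\ell_j\ge1$, so that all remaining energies are at most $5/4$.

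Multiply the flows at step $t$ of each experiment by $\zeta^{t+1}$, where $0<\zeta<1$. By induction, the new states are at least $\zeta^t\xi^j(t)$. Every constraint in (7) with positive flow therefore becomes strict. Next multiply all states and flows by $1+\eta$. For $\zeta$ close to one, the resulting plan satisfies
$$\Phi(\xi^j(0))<\min\{2,\varepsilon_0+\ell_j\},\qquad\ell_{J+1}>1,$$
and its cost is at most $(1+\eta)(\Gamma+\eta)$.

On $\mathcal G$ we have $\hat K=K^*$ and $\hat F\ge F$, so $\hat\Phi\le\Phi$. Also $\hat\delta_a\ge\delta_a$. Indeed, if $d$ is feasible for $\hat\delta_a$, then $d$ is bounded, and for a suitable $C$ the vector $d'=(d-C\rho)_+$ satisfies $d'E_a^\top\le F_K$ for every $K$ using $a$. Moreover $\|d'\|\le\|d\|$ and
$$p^\top d'\ge\Delta_a+1/N-O(\rho)>\Delta_a.$$

Under $\hat\theta$, the trajectories of the fixed plan change by $O(\rho)$. Together with $\varepsilon_0$, it is therefore a buffered plan for all large $T$.

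For the selected plan, the true and fitted costs differ by $O(\rho N^2)$, and the scales sum to at most $b/(1-\varepsilon^{1/q})$. On $\mathcal G$, Stages 2–4 thus contribute at most
$$\Big(\frac{(1+\eta)(\Gamma+\eta)}{1-\varepsilon_0^{1/q}}+o(1)\Big)b.$$
Since $\eta$ and $\varepsilon_0$ are arbitrary, the contribution is at most $(\Gamma+o(1))b$.

If $\theta$ is not regular, $\hat K$ is still optimal on $\mathcal G$, and these stages contribute $O(N^2b)$.

**Step 3: a wrong gain is rejected in time.** Let $\mathcal W\subseteq\mathcal G^c$ be the event that the first fit succeeds with a gain that is not optimal. On $\mathcal G^c\setminus\mathcal W$, Stages 2–4 contribute $O(N^2b)\,\mathbb P(\mathcal G^c)=o(1)$. On $\mathcal W$, Stage 2 contributes at most $L^{2+o(1)}\mathbb P(\mathcal W)=o(1)$.

Let $H$ be the number of steps before $T$ spent in Stages 3 and 4. We claim that
$$\mathbb E[H\mathbf 1_{\mathcal W}]\le\exp(-b^{1/5}).\tag{17}$$
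An inaccurate identification in Stage 2 contributes at most $T\exp(-L^{3/2})$ to this expectation. Otherwise, condition on a history in $\mathcal W$ that reaches Stage 3. It has
$$0\le\hat F-F_{\hat K}\le3\rho,\qquad\hat p=p_{\hat K}+O(\rho).$$
The gain $\hat K$ is stable and not optimal, and there are finitely many gains. Hence some action $a$ has $\Delta_a^{\hat K}\le-c$.

For each action $a'$, put $Q_{a'}=\hat G_{a'}-G^{\hat K}_{a'}$. By (3), for every $K$,
$$0\le\hat F_K-F_K=(\hat F-F_{\hat K})+\sum_iQ_{K(i)}E_i^\top.$$
Taking $K$ to differ from $\hat K$ at one node gives $Q_{a'}\ge-C\rho$ for all $a'$. Since $F_K\ge0$, it follows that $Q_aE_a^\top\le\hat F_K+C\rho$ for every $K$ using $a$.

For a suitable $C'$, the vector $d=(Q_a-C'\rho)_+$ therefore satisfies $dE_a^\top\le\hat F_K$ for these $K$, and $d=Q_a+O(\rho)$. Furthermore,
$$\hat p^\top d-\hat\Delta_a=-\Delta_a^{\hat K}+O(\rho)\ge1/N.$$
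Thus $a\in\hat{\mathcal C}$ and $\|d\|\ge\hat\delta_a$.

If a step with flows $\lambda v$ passes (11), then
$$w\ge(\hat F-F_{\hat K})x+\lambda\sum_{a'}Q_{a'}v_{a'}-\sqrt\rho\,\lambda\ge\lambda v_ad-2\sqrt\rho\,\lambda.$$
Monotonicity of the norm gives
$$\|w\|\ge\hat\delta_a\lambda v_a-C\sqrt\rho\,\lambda.\tag{18}$$

Consider experiment $j$ at a scale $\lambda$ other than the first. To begin its wait, the controller must pass all tests at the preceding scale $\varepsilon^{1/q}\lambda$, and those of the experiments $j'<j$ at scale $\lambda$. These are at most $2N$ tests. Over them, the $q$th powers of the leading terms in (18) sum to at least
$$(\varepsilon\hat\ell_{J+1}+\hat\ell_j)\lambda^q\ge(\phi_j+2/N)\lambda^q.$$
By Minkowski's inequality, passing them all forces $\sum\|w\|^q\ge(\phi_j+1.9/N)\lambda^q$ over these steps.

Each of these steps is selected before its disturbance is drawn. By Markov's inequality and (12) with $\eta=N^{-2}$, the probability of passing is at most
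$$\exp\big(N^{O(1)}-(1-N^{-2})(\phi_j+1.9/N)\lambda^q\big)\le\exp\big(-(\phi_j+1.5/N)\lambda^q\big).$$
The wait and the experiment together last at most $2\exp((\phi_j+1/N)\lambda^q)$ steps. Their contribution to (17) is thus at most $2\exp(-b^{1/4}/(2N))$.

The same argument at the last scale, using $\hat\ell_{J+1}\ge1+2/N$, shows that Stage 4 is reached with probability at most $T^{-1-1.5/N}$. It contributes at most $e^{-L/N}$. Finally, the first scale has $\lambda^q\le Nb^{1/4}$ and contributes at most $\exp(4Nb^{1/4})\,\mathbb P(\mathcal W)$. Adding these terms proves (17).

Put $W=\max_{t<T}|w(t)|$. Since $q>1$, (12) gives $T\,\mathbb E[W\mathbf 1_{W>L}]\to0$. By (16) and $Nb\le L$, Stages 3 and 4 on $\mathcal W$ contribute at most
$$CL\,\mathbb E[H\mathbf 1_{\mathcal W}]+CT\,\mathbb E[W\mathbf 1_{W>L}]=o(1).$$

**Step 4: the fallback.** Each attempt is accurate with probability at least $1-\exp(-L^{3/2})$. The final gain is always stable, and it is optimal if the first attempt is accurate. By Lemma 3, a fallback entered at state $x$ contributes at most
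$$L^{o(1)}(L^2+|x|)+CT\exp(-L^{3/2}).$$
By (16), a state at which it is entered before time $T$ has $|x|\le C(L+W\mathbf 1_{W>L})$. The total contribution is therefore at most $L^{2+o(1)}\mathbb P(\text{fallback})+o(1)$. For regular plants this is $o(1)$, by Steps 1 and 2.

Combining the steps,
$$\mathbb ES(T)\le L^{o(1)}|x_0|+\begin{cases}(\Gamma+o(1))\,b&\text{if }\theta\text{ is regular},\\ L^{2+o(1)}&\text{for every admissible }\theta.\end{cases}\tag{19}$$
This proves the theorem. ∎

### A.6 Proof of Proposition 1

If $\mathcal C=\emptyset$, the empty plan satisfies (9). Otherwise, $\ell_{J+1}\ge1$ implies
$$\sum_{j,t}v^j_a(t)\ge\Big(\sum_{j,t}v^j_a(t)^q\Big)^{1/q}\ge1/\delta_a$$
for each $a\in\mathcal C$. This gives the lower bound.

For the upper bound, put $l_k=(1+\kappa)^{-k}$ and use rounds $k=k_0,\dots,1$. In round $k$, make a one-step experiment for each $a\in\mathcal C$, with flow $(\kappa l_k)^{1/q}/\delta_a\le X_al_k^{1/q}$. This flow is feasible from a state of energy at most $l_k$. The evidence before round $k$ is $l_k-l_{k_0}$, and the final evidence is $1-l_{k_0}$. The cost is at most
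$$\Gamma_0\sum_{k\ge1}(\kappa l_k)^{1/q}=\psi(\kappa)\Gamma_0.$$
Rescale the plan by $(1-l_{k_0})^{-1/q}$ and let $k_0\to\infty$.

In the equality case, $E_a^\top\xi^j(t)=0$ for $t\ge1$. Experiment $j$ of an $\varepsilon$-plan therefore adds evidence $y_j\le\kappa(\varepsilon+\ell_j)$, at a cost of at least $\Gamma_0y_j^{1/q}$. The function $\psi$ is decreasing, because $1/\psi(\kappa)=(1+1/\kappa)^{1/q}-(1/\kappa)^{1/q}$. Hence
$$y_j^{1/q}\ge\psi(\kappa)\big[(\varepsilon+\ell_{j+1})^{1/q}-(\varepsilon+\ell_j)^{1/q}\big].$$
Summing gives $\Gamma_\varepsilon\ge\psi(\kappa)\Gamma_0(1-\varepsilon^{1/q})$. Let $\varepsilon\to0$. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Run the controller successively with horizons $T_j=\lceil\exp(2^{qj})\rceil$. Stop run $j$ after an independent number of steps, uniform on the integers in $[T_j/2,T_j]$.

Summing (14) and using $p\ge s$ gives
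$$\sum_{t\le T}\mathbb E|x(t)|\le C\big(|x_0|+T+\mathbb ES(T)\big).$$
By (19), a run that starts at $x$ therefore ends at a state of expected size at most $C+o(1)|x|$ as $j\to\infty$. Every run has finite expected cost and final state, so the expected initial states are bounded.

On a regular plant, run $j$ thus contributes at most $(\Gamma+o(1))2^j$ to $\mathbb ES$. Given $T$, let $j$ be the first index with $T_j\ge2T$. The first $j$ runs cover the horizon, and $2^{j-1}\le(1+o(1))b$. Their total contribution is at most $(4\Gamma+o(1))b$. The second bound in (19) gives consistency in the same way. ∎

**Corollary 2.** Suppose that $R_T=o(U_T^{1-q}L)$ along a subsequence. By Theorem 1 and Proposition 1, $R_T\to\infty$. Lemma 1 then gives $\mathbb ES(T/2)=O(R_T)=o(U_T^{1-q}L)$. On the event $\max_{t<T}u_a(t)\le U_T$,
$$\sum_{t<\sqrt T}u_a(t)^q\le U_T^{q-1}S(T/2)/\Delta_a.$$
The right side is $o(L)$ in probability, while the event has probability bounded away from zero. This contradicts Lemma 2 with $\alpha=1/2$. ∎
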